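\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem*{result}{Main Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Cover}{\mathrm{Cover}}
\newcommand{\Explore}{\mathrm{Explore}}

\begin{document}

\title{Convergence to Local Minima in Smoothed Quasi-Polynomial Time: Non-negative Matrix Factorization and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local search is the standard tool for non-negative matrix factorization (NMF), but its guarantees stop at stationarity. For general non-convex objectives, locating a true local minimizer is NP-hard. We show that a small random perturbation of the data changes this picture. For every smooth function on the cube whose linear term is perturbed, local search with annealed noise finds a strict local minimizer in quasi-polynomial time, with logarithmic dependence on the accuracy. The time is polynomial when the constraints are inactive. For NMF of fixed rank, with only the data matrix perturbed, the method approximates a local minimizer in quasi-polynomial time. This holds unconditionally for ranks two and three, and at higher ranks whenever the output has full numerical rank. The same idea solves all combinatorial local search problems with linear costs and polynomially bounded integer features in smoothed polynomial time. This includes local Max-Cut on arbitrary graphs and pure Nash equilibria of congestion games.
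\end{abstract}

\section{Introduction}

Given a matrix $V\in\R_+^{n\times m}$ and an integer $r$, non-negative matrix factorization asks for a solution of
\begin{equation}\label{nmf}\tag{NMF}
\min_{W\in\R_+^{n\times r},\ H\in\R_+^{r\times m}}\ \norm{V-WH}_F^2 .
\end{equation}
The problem is NP-hard \cite{Vav}, already for $r=2$ \cite{Van}, and efficient global algorithms need structure such as separability \cite{AGKM}. In practice one runs a local method, for instance the multiplicative updates of \cite{LS}, and hopes for a local minimum.

Panageas, Skoulakis, Varvitsiotis and Wang \cite{PSVW} asked whether some natural algorithm provably reaches one. They designed a concurrent multiplicative update whose limit, for almost every start from which it exists, is second-order stationary. This leaves two gaps. A second-order stationary point need not be a local minimizer, and no running time is given. Methods that do come with a running time \cite{Jin,Lu} return approximately stationary points, which can be far from every local minimizer.

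For general objectives these gaps are unavoidable in the worst case. It is NP-hard to find a point close to a local minimizer of a quadratic over a polytope \cite{AZ}. At high accuracy, KKT points of quadratics over the cube are CLS-complete \cite{FGHS}. Unconstrained stationary points \cite{HZ} and second-order stationary points on the square \cite{KPP} are PLS-complete. So are local Max-Cut \cite{SY} and pure equilibria of congestion games \cite{FPT}.

Smoothed analysis \cite{ST} asks whether such hardness survives a small random perturbation of the input. In the continuous setting, a generic linear perturbation makes all local minimizers non-degenerate \cite{SR}. This does not give an algorithm: there may be exponentially many stationary points, and the one that an algorithm approaches may be very badly conditioned. In the discrete setting, Beier and V\"ocking \cite{BV} gave a general theory for \emph{global} optimization, while local search has been analysed through the structure of improving sequences. For Max-Cut, the FLIP algorithm is smoothed polynomial on complete graphs \cite{ABPW}. On arbitrary graphs with $n$ vertices it is quasi-polynomial \cite{ER}, with the bound $n^{O(\sqrt{\log n})}$ in \cite{CGVYZ}. For congestion games there are results for restricted classes \cite{GGM} and for approximate equilibria \cite{Gia}.

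We give a single argument that needs no structure in the landscape. To our knowledge it yields the first sub-exponential smoothed bound for local minimizers of general smooth objectives, or even of quadratics on the cube.

\subsection{Summary of results and significance}

\paragraph{Smoothed instances.} A random vector $b\in\R^d$ is \emph{$\sigma$-smooth} if, for every $v$, the total variation distance between $b$ and $b+v$ is at most $\norm{v}/\sigma$. An arbitrary vector plus $\mathcal N(0,\sigma^2I)$ noise is $\sigma$-smooth. With independent noise uniform on $[0,\sigma]$ it is $(\sigma/\sqrt d)$-smooth. All our objectives have the form
\begin{equation}\label{eq:f}
f_b(\theta)=g(\theta)-\ip{b}{\Phi(\theta)} ,
\end{equation}
where $g$, $\Phi$ and a starting point $\theta_0$ are fixed before $b$ is drawn. The task is to solve the instance $b$ that is given. The algorithm does not know the mean of $b$. Throughout, $\sigma,\delta,\varepsilon\in(0,1]$, and $h(N)=\log N/\log\log N$ for $N\ge3$.

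The algorithm adds noise of its own to the data, and then removes it along a random walk while performing local search.

\begin{algorithm}[h]
\caption{Local search with annealed noise}\label{alg}
\textbf{Input:} data $b$, starting point $\theta_0$, noise level $\tau$, horizon $T$.
\begin{algorithmic}
\STATE Draw $t$ uniformly from $\{T+1,\dots,2T\}$, and independent $\xi_1,\dots,\xi_t\sim\mathcal N(0,\tau^2I_d)$.
\STATE Set $b_u=b-(\xi_{u+1}+\dots+\xi_t)$ for $0\le u\le t$, so that $b_t=b$. Start with the pool $\{\theta_0\}$.
\FOR{$u=1$ to $t$}
\STATE Add to the pool the results of local moves from $\theta_{u-1}$ for the objective $f_{b_u}$.
\STATE Let $\theta_u$ minimize $f_{b_u}$ over the pool, breaking ties by a fixed rule.
\ENDFOR
\STATE \textbf{return} $\theta_t$.
\end{algorithmic}
\end{algorithm}

In our main result the local moves are one projected gradient step and one trust-region step, and the output is polished by gradient descent.

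\begin{result}
Let $g:[0,1]^N\to\R$ be a $C^3$ function that is bounded by $L\ge1$ together with its first three derivatives. Let $b$ be $\sigma$-smooth with $\E\norm b\le L$. Put $f(\theta)=g(\theta)-\ip b\theta$ and $P=NL/(\sigma\delta)$. There is an algorithm that runs in time
\[
P^{O(h(N))}+P^{O(1)}\log(1/\varepsilon)
\]
and, with probability at least $1-\delta$, returns a point within distance $\varepsilon$ of a strict local minimizer $\theta^*$ of $f$ on $[0,1]^N$, with $f(\theta^*)\le f(\theta_0)$.

If the sublevel set $\{f\le f(\theta_0)\}$ is at distance at least $1/L$ from the boundary of the cube, the first term can be replaced by $P^{O(1)}$.
\end{result}

The problem \eqref{nmf} has the form \eqref{eq:f} with $b=V$ and $\Phi(W,H)=WH$. The Main Theorem does not apply to it, because noise in $V$ cannot distinguish between factorizations of the same product. We handle this symmetry at the price of a factor $r^2$ in the exponent. Write $s_r$ for the $r$-th largest singular value.

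\begin{theorem}\label{t:nmf}
Let $V$ be an arbitrary matrix in $[0,1]^{n\times m}$ plus independent noise uniform on $[0,\sigma]$ in each entry. Let $2\le r\le\min(n,m)$ and $N=(n+m)r$. In time $(nm/\sigma\delta\varepsilon)^{O(r^2h(N))}$ one can compute $\hat W,\hat H\ge0$ such that, with probability at least $1-\delta$,
\begin{itemize}
\item[(i)] there is a local minimizer $(W^*,H^*)$ of \eqref{nmf} with $\norm{W^*H^*-\hat W\hat H}_F\le\varepsilon$, or
\item[(ii)] $s_r(\hat W\hat H)<\varepsilon$.
\end{itemize}
For $r\le3$ one can guarantee (i). For every $r$, given any deterministic polynomial-time NMF solver, one can also guarantee that $\norm{V-\hat W\hat H}_F$ exceeds the solver's error on $V$ by at most $\varepsilon$. Then (i) holds whenever the solver beats the truncated SVD of rank $r-1$ by $2\varepsilon$.
\end{theorem}

The minimizer in (i) is optimal among all factorizations with a nearby product, including those whose factors are far away. For discrete problems the analysis is much shorter and the bound is polynomial.

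\begin{theorem}\label{t:disc}
Consider a finite set of solutions, each with a list of neighbours that does not depend on $b$. Let the cost be $-\ip b{\Phi(\theta)}$, where $\Phi(\theta)\in\mathbb Z^d$ and $\norm{\Phi(\theta)}_\infty\le M$. Let $b$ be $\sigma$-smooth with $\E|b_i|\le1$ for all $i$. With probability at least $1-\delta$, an exact local optimum can be found with $O(M^2d^3\sigma^{-2}\delta^{-4})$ scans of a neighbourhood.
\end{theorem}

These results concern Algorithm~\ref{alg}. They do not bound the running time of FLIP or of multiplicative updates. We also leave open whether the Main Theorem holds in polynomial time with active constraints, and whether alternative (ii) can always be removed for $r\ge4$.

\subsection{Proof techniques}

Because $b$ is smooth, a short random walk that \emph{ends} at $b$ looks almost the same as one that \emph{starts} at $b$. We may therefore treat each increment as independent of the past. An increment then leaves the expected cost of the current point unchanged. However, if another point of similar cost is available, the algorithm gains by switching to the better of the two. The total gain is bounded by the range of the objective, so at a random time such alternatives are rare. This rules out near-ties and flat directions.

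Constraints whose slack and multiplier are both small produce too little gain to be excluded in this way. We remove them by a counting argument over $O(h(N))$ scales, each of which divides their number by a logarithmic factor.

Adding decreasing noise to the data is a known heuristic, the noising method of Charon and Hudry \cite{CH}. The stability of a perturbed leader underlies \cite{BV,KV}, and Devroye, Lugosi and Neu \cite{DLN} showed that the leader rarely changes under random-walk perturbations. Those works optimize globally over a fixed set. Our pool is built adaptively by local search, and time reversal is what makes the conclusion apply to the given instance.

\medskip
\noindent\textbf{Notation.} Norms are Euclidean for vectors, Frobenius for data and factor matrices, and operator norms for derivatives. We write $\Theta=[0,1]^N$, $\clip$ for the projection onto $\Theta$, and $\gap_i(\theta)=\min(\theta_i,1-\theta_i)$. For a time $u$ we put $f_u=f_{b_u}$ and $X_u=\Phi(\theta_u)$. Running time counts arithmetic operations, random samples, and evaluations of $g$, $\Phi$ and their first two derivatives. An SVD is charged polynomial cost. We make no attempt to optimize exponents.

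\section{Local search under annealed noise}\label{s:general}

The Main Theorem and Theorem~\ref{t:nmf} follow from one statement. Let $g:\Theta\to\R$ and $\Phi:\Theta\to\R^d$ be $C^3$, and let $b$ be $\sigma$-smooth. Let
\[
L\ge\max\{10,\,N,\,d,\,1/\sigma,\,1/\delta,\,\E\norm b\}
\]
be an integer that bounds $g$, $\Phi$ and their first three derivatives.

\paragraph{Symmetries.} Fix a set $\cG\subseteq\R^d$ and an integer $\kappa\ge0$. We assume a procedure $\Cover(\theta,\eta)$ that, for $0<\eta\le L^{-2}$, lists at most $(L/\eta)^\kappa$ points of $\Theta$ in time $L^{O(1)}(L/\eta)^\kappa$. Whenever $\Phi(\theta)$ is within $1/L$ of $\cG$, the list must satisfy:
\begin{itemize}
\item[(C1)] every $\theta'\in\Theta$ with $\norm{\Phi(\theta')-\Phi(\theta)}\le\eta$ is within $L\eta$ of a listed point;
\item[(C2)] at each listed point $a$, we have $\norm{D\Phi(a)v}\ge\norm v/L$ on a subspace of codimension at most $\kappa$.
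\end{itemize}
If $\Phi$ is the identity, we take $\kappa=0$ and $\Cover(\theta,\eta)=\{\theta\}$.

\paragraph{Stationary points.} A point $\theta$ is \emph{$\eta$-stationary} for $f$ if, for all $i$,
\[
\partial_if(\theta)>\eta\implies\theta_i\le\eta,\qquad \partial_if(\theta)<-\eta\implies\theta_i\ge1-\eta .
\]
This property is preserved when $\eta$ increases. Coordinate $i$ is \emph{$\eta$-free} if $\gap_i(\theta)>\eta$. Otherwise it is \emph{$\eta$-pinned} if $|\partial_if(\theta)|>\eta$, and \emph{$\eta$-degenerate} if $|\partial_if(\theta)|\le\eta$.

\paragraph{Parameters.} We may assume that $1/\varepsilon$ is an integer. Put $\Lambda=L^{16}$ and $\beta=\log_\Lambda3\le1/4$. Let $J$ be the least integer with $\beta^JN\le1/3$. Then $J\le L$ and $J=O(h(N))$. Define
\[
\tau_j=\varepsilon\Lambda^{-10j}\quad(1\le j\le J+1),\qquad \tau=\tau_{J+1},\qquad T=L^{-8}\tau^{-2},\qquad \Delta_j=(\tau_j/\tau)^2\le T,
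\]
\[
\rho=\Lambda^2\tau,\quad R=\Lambda^3\tau,\quad \lambda=\Lambda^5\tau,\quad \mu=\Lambda^6\tau,\qquad \ell=\log_\Lambda(1/\tau),\quad k=\lceil2\kappa\ell\rceil .
\]
Thus $\Delta_j$ steps of the walk add noise of standard deviation $\tau_j$.

\paragraph{Local moves.} Given $a\in\Theta$ and an objective $f$, call coordinate $i$ \emph{inner} if $\gap_i(a)>R$. Call any other coordinate \emph{held} if the derivative of $f$ at $a$ in the outward direction of the nearest endpoint is less than $-\lambda$, and \emph{loose} if not. The procedure $\Explore(a,f)$ returns the following points.
\begin{enumerate}
\item The projected gradient step $\clip(a-\nabla f(a)/\Lambda)$.
\item If at most $k$ coordinates are loose, set the held coordinates to their endpoints, and let each loose coordinate range over a grid of mesh $\Lambda^{-6}\tau$ in $[a_i-R,a_i+R]\cap[0,1]$. This gives at most $\Lambda^{10k}$ base points. For each, minimize the second-order Taylor polynomial of $f$ at that point over displacements of the inner coordinates of norm at most $R$, up to additive error $\tau^2$, and return the result.
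\end{enumerate}
The last step minimizes a quadratic over a ball, which takes time polynomial in the dimension and the number of digits of accuracy \cite{Ye}.

At step $u$, Algorithm~\ref{alg} adds $\Explore(a,f_u)$ to the pool for every $a\in\Cover(\theta_{u-1},\rho)$. It also adds $\psi(\theta_{u-1},b_{u-1})$, where $\psi$ is any measurable heuristic with values in $\Theta$.

\begin{theorem}\label{t:gen}
With these choices, Algorithm~\ref{alg} takes time $(L^{J+1}/\varepsilon)^{O(\kappa+1)}$ and calls $\psi$ at most $2T$ times. With probability at least $1-\delta$, its output $\hat\theta$ satisfies
\begin{itemize}
\item[(a)] $f_b(\hat\theta)\le f_b(\theta_0)$ and $f_b(\hat\theta)\le f_b(\psi(\hat\theta,b))+\varepsilon^2/2$,
\end{itemize}
and, if $\hat X=\Phi(\hat\theta)$ lies in $\cG$, also
\begin{itemize}
\item[(b)] every $\mu$-stationary point $\theta$ of $f_b$ with $\norm{\Phi(\theta)-\hat X}\le\rho$ has at most $k$ coordinates that are $\mu$-degenerate;
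\item[(c)] every $\theta\in\Theta$ with $\norm{\Phi(\theta)-\hat X}=\rho$ has $f_b(\theta)\ge f_b(\hat\theta)+\tau\rho/10$.
\end{itemize}
\end{theorem}

Property (c) traps a local minimizer. Indeed, let $\theta^*$ minimize $f_b$ on the compact set $\{\theta\in\Theta:\norm{\Phi(\theta)-\hat X}\le\rho\}$. By (c) we have $\norm{\Phi(\theta^*)-\hat X}<\rho$, so $\theta^*$ is a local minimizer on $\Theta$.

\subsection{An illustrative example}

Take $f_b(\theta)=\alpha\theta^2/2-b\theta$ and suppose that we sit at an interior minimizer. After an increment $\xi\sim\mathcal N(0,\tau^2)$, minimizing again gains $\xi^2/(2\alpha)$. Over $T$ steps the expected gain is $T\tau^2/(2\alpha)$. As the total gain is bounded, the algorithm cannot spend most of its time at minimizers of very small curvature $\alpha$.

A tie between two distant points pays much more, of order $\tau$ per step. In contrast, the minimizer of $\theta^2/2-b\theta$ over $\theta\ge0$ is degenerate at $b=0$, yet it pays only $\tau^2/4$. Hence degenerate constraints need a separate argument. They cannot be ignored, since with many of them local minimality becomes a copositivity problem.

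\subsection{Reversing time}

In the \emph{forward experiment}, $b_0$ has the law of $b$ and $b_u=b_0+\xi_1+\dots+\xi_u$. The vector $b_0$, the increments and $t$ are independent. We run the loop of Algorithm~\ref{alg} for $3T$ steps, and regard $b_t$ as the instance and $\theta_t$ as the output. Note that $\theta_u$ is a function of $b_0,\dots,b_u$ alone.

\begin{lemma}\label{l:rev}
The laws of $(b_t,\theta_t)$ in Algorithm~\ref{alg} and in the forward experiment are at total variation distance at most $\tau\sqrt{2Td}/\sigma$.
\end{lemma}

\begin{proof}
In both experiments $(b_t,\theta_t)$ is the same function of $(t,\xi_1,\dots,\xi_t,b_0)$, and $(t,\xi_1,\dots,\xi_t)$ has the same law. Condition on the latter and put $v=\xi_1+\dots+\xi_t$. Then $b_0$ is distributed as $b-v$ in one experiment and as $b$ in the other. So the distance is at most $\E\norm v/\sigma\le\tau\sqrt{2Td}/\sigma$.
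\end{proof}

For $u\le v$ define the \emph{gain} $\Gamma(u,v)=f_v(\theta_u)-f_v(\theta_v)$. It is non-negative because $\theta_u$ stays in the pool.

\begin{lemma}\label{l:budget}
In the forward experiment let $B=\E[f_0(\theta_0)-f_{3T}(\theta_{3T})]$. For $1\le\Delta\le T$,
\[
\E\,\Gamma(t,t+\Delta)\le\frac{B\Delta}{T},\qquad \E\norm{X_t-X_{t-\Delta}}\le\frac{6B\sqrt\Delta}{\tau T}.
\]
\end{lemma}

\begin{proof}
Put $e_u=\E f_u(\theta_u)$. Later increments have mean zero and are independent of $\theta_u$, so $\E f_v(\theta_u)=e_u$ for $v\ge u$. Hence $\E\,\Gamma(u,v)=e_u-e_v$. The sequence $e_u$ is therefore non-increasing, and its total decrease is $B$. Average over the $T$ values of $t$. Each decrement is counted at most $\Delta$ times, so both $\E\,\Gamma(t,t+\Delta)$ and $\E\,\Gamma(t-\Delta,t)$ are at most $B\Delta/T$.

The point $\theta_{t-\Delta}$ is still in the pool at time $t+\Delta$. Therefore
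\[
\Gamma(t,t+\Delta)\ge\big(f_{t+\Delta}(\theta_t)-f_{t+\Delta}(\theta_{t-\Delta})\big)_+\ge\ip{b_{t+\Delta}-b_t}{X_{t-\Delta}-X_t}_+-\Gamma(t-\Delta,t).
\]
Given $t$ and the history up to $t$, the inner product is a centred Gaussian. Its positive part has mean $\tau\sqrt{\Delta/2\pi}\,\norm{X_t-X_{t-\Delta}}$. Taking expectations and using $\sqrt{2\pi}\le3$ proves the second bound.
\end{proof}

For the parameters of Theorem~\ref{t:gen}, the distance in Lemma~\ref{l:rev} is at most $L^{-2}$. Also $\E\norm{b_u}\le L+1$ for all $u\le3T$, so $B\le3L^2$ and $B/T\le3L^{10}\tau^2$. Let $\cE$ be the event that
\begin{itemize}
\item[(E1)] $\norm{b_t}\le L^4$;
\item[(E2)] $\norm{X_t-X_{t-\Delta_j}}\le\Lambda\tau_j$ and $\norm{b_t-b_{t-\Delta_j}}\le\Lambda\tau_j$ for $1\le j\le J$;
\item[(E3)] $\E[\Gamma(t,t+1)\mid t,b_0,\dots,b_t]\le\Lambda\tau^2$.
\end{itemize}
Lemma~\ref{l:budget} and Markov's inequality give
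\begin{equation}\label{eq:good}
\Pr[\cE\text{ fails}]\le\frac{L+1}{L^4}+J\,\frac{18L^{10}+\sqrt d}{\Lambda}+\frac{3L^{10}}{\Lambda}\le2L^{-3}.
\end{equation}
On $\cE$, the first three derivatives of $f_{b'}$ are bounded by $\Lambda$ for every $b'$ within distance $1$ of $b_t$.

Two more lemmas are needed. The first shows that degenerate coordinates are scarce. The second shows that the local moves can cope with a few of them.

\begin{lemma}\label{l:deg}
In the forward experiment, the probability that $\cE$ holds, $X_t\in\cG$, and property (b) fails for $(b_t,\theta_t)$ is at most $J\Lambda^{-1/2}$.
\end{lemma}

\begin{lemma}\label{l:explore}
Let the first three derivatives of $f$ be bounded by $\Lambda$, and let $a,\theta\in\Theta$ satisfy $\norm{\theta-a}\le R$. Suppose that $\theta$ is not $\lambda$-stationary, or has at most $k$ coordinates that are $2\lambda$-degenerate. Then $\Explore(a,f)$ returns a point of value at most $f(\theta)+3\tau^2$.
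\end{lemma}

\section{Proof of Lemma~\ref{l:deg}}

Assume that $\cE$ holds and $X_t\in\cG$. Let $\theta$ be any $\mu$-stationary point of $f_t$ with $\norm{\Phi(\theta)-X_t}\le\rho$. Put $\mu_j=\Lambda^6\tau_j$, so that $\mu_{J+1}=\mu$, and let $k_j$ be the number of $\mu_j$-degenerate coordinates of $\theta$. For each $j\le J$ we prove that, outside an event of probability $\Lambda^{-1/2}$, every such $\theta$ satisfies
\begin{equation}\label{eq:rec}
k_{j+1}<\beta k_j+\kappa(\ell+1)+\tfrac12 .
\end{equation}
This suffices. Since $k_1\le N$, $\beta\le1/4$ and $\ell\ge10$, iterating gives
\[
k_{J+1}<\tfrac13+\tfrac43\big(\kappa(\ell+1)+\tfrac12\big)\le1+2\kappa\ell ,
\]
and so the integer $k_{J+1}$ is at most $k$.

Fix $j$. Condition on $t$ and on the history up to time $u=t-\Delta_j$. The vector $\zeta=b_t-b_u$ then has law $\mathcal N(0,\tau_j^2I)$. By (E2) we need only consider histories in which $X_u$ is within $1/L$ of $\cG$. Write
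\[
\nu=\Lambda^4\tau_j,\qquad \mu'=\mu_{j+1}=\Lambda^{-4}\tau_j .
\]

\paragraph{The past nearly determines the active set.} The list $\mathcal A=\Cover(\theta_u,2\Lambda\tau_j)$ is determined by the history and has at most $\tau^{-\kappa}$ points. By (E2), $\norm{\Phi(\theta)-X_u}\le\rho+\Lambda\tau_j\le2\Lambda\tau_j$. Hence (C1) provides $a\in\mathcal A$ with
\begin{equation}\label{eq:close}
\norm{\theta-a}\le\Lambda^2\tau_j\le\nu,\qquad\norm{\nabla f_t(\theta)-\nabla f_u(a)}\le\Lambda\norm{\theta-a}+L\norm\zeta\le\nu .
\end{equation}
Let $U(a)$ be the set of coordinates that are $2\nu$-degenerate at $a$ for $f_u$. By \eqref{eq:close} they are $3\nu$-degenerate at $\theta$ for $f_t$. As $3\nu\le\mu_j$, we get $|U(a)|\le k_j$.

The \emph{pattern} of $\theta$ records which coordinates are $\mu'$-free, $\mu'$-pinned and $\mu'$-degenerate. Consider $i\notin U(a)$. If $\gap_i(a)>2\nu$, then $i$ is $\mu'$-free at $\theta$. Otherwise $|\partial_if_u(a)|>2\nu$, so $|\partial_if_t(\theta)|>\mu'$, and $i$ is $\mu'$-pinned by stationarity. Thus each $a$ comes with at most $3^{|U(a)|}$ possible patterns, and the history determines them.

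\paragraph{Each pattern is unlikely.} Fix $a$ and a pattern with free set $S$ and degenerate set $Z$. Let $a^\circ$ be obtained from $a$ by rounding the coordinates outside $S$ to their nearest endpoints. Put $A=\nabla^2f_u(a)$ and $G=D\Phi(a)$. Let $\Pi$ be the orthogonal projection onto the space of vectors that are supported on $S\cup Z$ and orthogonal to the columns of $A$ indexed by $S$. This space has dimension at least $|Z|$.

Suppose that $\theta$ satisfies \eqref{eq:close} and has this pattern. Then $\theta=a^\circ+y+e$, where $y$ is supported on $S$ and $\norm e\le\sqrt N\mu'$. Taylor's theorem gives
\[
\norm{\nabla f_t(\theta)-\nabla f_u(a)-A(\theta-a)+G^\top\zeta}\le\tfrac\Lambda2\norm{\theta-a}^2+L\norm{\theta-a}\norm\zeta\le\Lambda^5\tau_j^2\le\mu'.
\]
The entries of $\nabla f_t(\theta)$ on $S\cup Z$ are at most $\mu'$ in absolute value, and $\Pi Ay=0$. Applying $\Pi$, we obtain
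\begin{equation}\label{eq:ball}
\norm{\Pi G^\top\zeta-c}\le(1+\sqrt N+\Lambda\sqrt N)\,\mu'\le\Lambda^{-2}\tau_j,\qquad c=\Pi\big(\nabla f_u(a)+A(a^\circ-a)\big).
\end{equation}
The point $\theta$ has disappeared from this inequality: $\Pi$, $G$ and $c$ depend only on the history, on $a$ and on the pattern.

By (C2), $\Pi G^\top$ has at least $|Z|-\kappa$ singular values that are at least $1/L$. Along the corresponding singular vectors, the coordinates of $\Pi G^\top\zeta$ are independent Gaussians of standard deviation at least $\tau_j/L$. Each falls in a given interval of length $2\Lambda^{-2}\tau_j$ with probability at most $1/\Lambda$. So \eqref{eq:ball} has conditional probability at most $\Lambda^{-(|Z|-\kappa)}$.

If $|Z|\ge\beta|U(a)|+\kappa(\ell+1)+\frac12$, this probability is at most $3^{-|U(a)|}\tau^\kappa\Lambda^{-1/2}$. The sum over all such patterns and all $a\in\mathcal A$ is at most $\Lambda^{-1/2}$. When none of these events occurs, \eqref{eq:rec} holds, because $|Z|=k_{j+1}$ and $|U(a)|\le k_j$. \qed

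\section{Proof of Lemma~\ref{l:explore}}

Suppose first that $\theta$ is not $\lambda$-stationary. The projected gradient step $a^+$ minimizes the upper model $f(a)+\ip{\nabla f(a)}{y-a}+\frac\Lambda2\norm{y-a}^2$ over $y\in\Theta$. Hence
\[
f(a^+)\le f(y)+\Lambda\norm{y-a}^2\qquad\text{for all }y\in\Theta .
\]
Choose a coordinate that violates stationarity, and obtain $y\in\Theta$ from $\theta$ by moving it downhill by $q=\lambda/(8\Lambda)$. Then
\[
f(a^+)\le f(\theta)-\lambda q+\tfrac\Lambda2q^2+2\Lambda(q^2+R^2)\le f(\theta)-\frac{\lambda^2}{16\Lambda}+2\Lambda R^2\le f(\theta).
\]

Now suppose that $\theta$ is $\lambda$-stationary. Let $i$ be a loose coordinate, say with nearest endpoint $0$. Then $\theta_i\le2R$ and $\partial_if(\theta)\le\lambda+\Lambda R\le2\lambda$, while stationarity gives $\partial_if(\theta)\ge-\lambda$. So every loose coordinate is $2\lambda$-degenerate at $\theta$. There are thus at most $k$ of them, and the second part of $\Explore$ is executed.

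On the box $\{y\in\Theta:\norm{y-a}_\infty\le R\}$, any two gradients differ by at most $2\Lambda\sqrt NR\le\lambda$. Starting from $\theta$, move the held coordinates to their endpoints. Their derivatives keep their signs on the box, so $f$ does not increase. Next round the loose coordinates to the grid. Their derivatives are at most $3\lambda$ in absolute value on the box, so this costs at most $3\lambda N\Lambda^{-6}\tau\le\tau^2$.

The resulting point is feasible for one of the trust-region problems. That trust region lies in $\Theta$, and on it the Taylor polynomial differs from $f$ by at most $\Lambda R^3/6\le\tau^2/6$. The returned point therefore has value at most $f(\theta)+\tau^2+\tau^2+2\tau^2/6$. \qed

\section{Proof of Theorem~\ref{t:gen} and of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{t:gen}]
There are at most $2T\le\tau^{-2}$ steps. Each adds at most $\tau^{-\kappa}(\Lambda^{10k}+1)+1$ points to the pool, and $\Lambda^{10k}\le\Lambda^{10}\tau^{-20\kappa}$. The total time is therefore $\tau^{-O(\kappa+1)}$, as claimed.

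We work in the forward experiment. Assume that $\cE$ holds and that the event of Lemma~\ref{l:deg} does not occur. By \eqref{eq:good} and Lemmas~\ref{l:rev} and~\ref{l:deg}, the total loss in probability is at most $L^{-2}+2L^{-3}+J\Lambda^{-1/2}\le\delta$. Property (b) is then immediate.

The first part of (a) holds because $\theta_0$ is in the pool. The point $\psi(\theta_t,b_t)$ is in the pool at time $t+1$ and does not depend on $\xi_{t+1}$. So the conditional mean of $\Gamma(t,t+1)$ is at least $f_t(\theta_t)-f_t(\psi(\theta_t,b_t))$. By (E3), this difference is at most $\Lambda\tau^2\le\varepsilon^2/2$.

For (c), fix $t$ and the history up to $t$, with $X_t\in\cG$. Suppose that some $\theta$ has $\norm{\Phi(\theta)-X_t}=\rho$ and $f_t(\theta)<f_t(\theta_t)+\tau\rho/10$. With conditional probability at least $0.15-d/\Lambda^2\ge1/10$, the next increment satisfies
\[
\ip{\xi_{t+1}}{\Phi(\theta)-X_t}\ge\tau\rho\qquad\text{and}\qquad\norm{\xi_{t+1}}\le\Lambda\tau .
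\]
In that case $f_{t+1}(\theta)\le f_{t+1}(\theta_t)-0.9\,\tau\rho$, and the gradients of $f_t$ and $f_{t+1}$ differ by at most $L\Lambda\tau\le\lambda$.

If $\theta$ is $\lambda$-stationary for $f_{t+1}$, then it is $\mu$-stationary for $f_t$. Moreover, its $2\lambda$-degenerate coordinates for $f_{t+1}$ are $\mu$-degenerate for $f_t$, so by (b) there are at most $k$ of them. Thus $\theta$ meets the hypothesis of Lemma~\ref{l:explore} for $f_{t+1}$, whether or not it is stationary. By (C1), some $a\in\Cover(\theta_t,\rho)$ is within $L\rho\le R$ of $\theta$. Therefore
\[
\Gamma(t,t+1)\ge0.9\,\tau\rho-3\tau^2\ge\tau\rho/2 .
\]
The gain is never negative, so its conditional mean is at least $\tau\rho/20=\Lambda^2\tau^2/20$. This contradicts (E3).
\end{proof}

\begin{proof}[Proof of the Main Theorem]
Enlarge $L$ to an integer of size $O(P)$ as in Section~\ref{s:general}. Apply Theorem~\ref{t:gen} with $\Phi$ the identity, $\kappa=0$, $\cG=\Theta$, $\psi(\theta,b)=\theta$ and accuracy parameter $1$. Then $k=0$. We obtain a local minimizer $\theta^*$ with $\norm{\theta^*-\hat\theta}<\rho$ and $f(\theta^*)\le f(\hat\theta)\le f(\theta_0)$.

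By (b), $\theta^*$ has no $\mu$-degenerate coordinate. So each coordinate is either $\mu$-free with zero derivative, or at an endpoint with derivative larger than $\mu$ in absolute value. Let $v$ be a unit vector supported on the free coordinates. The ray $\theta^*+qv$ meets the sphere of radius $\rho$ about $\hat\theta$ at some $q\in(0,2\rho]$, inside $\Theta$. By (c) and Taylor's theorem,
\[
\frac{\rho^2}{10\Lambda^2}\le f(\theta^*+qv)-f(\theta^*)\le\frac{q^2}2\,v^\top\nabla^2f(\theta^*)v+\frac{\Lambda(2\rho)^3}6 .
\]
Since $\rho\le\Lambda^{-8}$, this gives $v^\top\nabla^2f(\theta^*)v\ge1/(30\Lambda^2)$. The second-order sufficient conditions hold, so $\theta^*$ is a strict local minimizer.

The active coordinates of $\theta^*$ are exactly those with $\gap_i(\hat\theta)\le\rho$. Rounding them moves $\hat\theta$ to the face of $\theta^*$ and keeps it within $\rho$ of $\theta^*$. On that part of the face, the restricted Hessian has eigenvalues in $[1/(40\Lambda^2),\Lambda]$. Gradient descent on the face with step $1/\Lambda$ therefore contracts the distance to $\theta^*$ by the factor $1-1/(40\Lambda^3)$. It reaches distance $\varepsilon$ in $O(\Lambda^3\log(1/\varepsilon))$ steps.

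For the last assertion, take $J=0$ and let $\cG$ be the set of points of $\Theta$ at distance at least $1/L$ from the boundary. The size of $J$ was used only to prove (b). That property is now trivial, because all coordinates of points within $\rho$ of $\cG$ are $\mu$-free. By (a), $\hat\theta\in\cG$.
\end{proof}

\section{Proof of Theorem~\ref{t:nmf}}

Divide $V$ and $\varepsilon$ by $8\sqrt{nm}$. Now $\norm V\le1/4$, and $V$ is $\sigma/(8nm)$-smooth. Take
\[
\theta=(W,H)\in\Theta,\qquad\Phi(\theta)=WH,\qquad g=\tfrac12\norm{WH}^2,\qquad b=V,\qquad\theta_0=0 .
\]
Then $f_b=\frac12\norm{V-WH}^2-\frac12\norm V^2$. Let $\cG=\{X:s_r(X)\ge\varepsilon\}$, and let $L$ be a sufficiently large polynomial in $nm/(\sigma\delta\varepsilon)$.

\paragraph{A cover with $\kappa=2r^2$.} Put $\gamma=\varepsilon/(4\sqrt N)$. Let $Q$ and $Q'$ range over the $r\times r$ matrices whose entries lie on a grid of mesh $\eta$ in $[-\sqrt N/\gamma,\sqrt N/\gamma]$. The procedure $\Cover((W,H),\eta)$ lists the pairs $\clip(WQ,Q'H)$ in which both factors have $s_r\ge\gamma/2$. There are at most $(L/\eta)^{2r^2}$ of them.

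To prove (C1), let $WH$ be within $1/L$ of $\cG$, and let $(W',H')\in\Theta$ satisfy $W'H'=WH+E$ with $\norm E\le\eta$. Then $s_r(W'H')\ge\varepsilon/4$. All four factors have norm at most $\sqrt N$, so $s_r(W')\ge\gamma$ and $s_r(H')\ge\gamma$. Using pseudo-inverses,
\[
W'=W(HH'^{+})+EH'^{+},\qquad H'=(W'^{+}W)H+W'^{+}E .
\]
The two matrices in parentheses have entries at most $\sqrt N/\gamma$ in absolute value. Rounding them to the grid gives a pair within $2(1/\gamma+r\sqrt N)\eta\le L\eta$ of $(W',H')$, and clipping does not increase this distance. The pair is listed, because $L\eta\le1/L\le\gamma/2$.

To prove (C2), let $(W_a,H_a)$ be listed. The derivative of $\Phi$ at this point sends $(Y,Z)$ to $YH_a+W_aZ$. On the subspace $W_a^\top Y=0$, which has codimension $r^2$, the two terms are orthogonal. There the image has norm at least $(\gamma/2)\norm{(Y,Z)}$.

\paragraph{The dichotomy.} Apply Theorem~\ref{t:gen}. If (ii) fails, then $\hat X\in\cG$. We obtain $\theta^*=(W^*,H^*)$ with $\norm{W^*H^*-\hat X}<\rho\le\varepsilon$, which is optimal among the points of $\Theta$ whose product is within $\rho$ of $\hat X$.

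It remains to remove the upper bounds of the cube. By (a), $\norm{V-\hat X}\le\norm V$, so $\norm{\hat X}\le1/2$. Hence any non-negative factorization whose product is within $\rho$ of $\hat X$ has all entries of its product at most $1$. Rescale each column of $W$ and the matching row of $H$ to have the same largest entry, or set both to zero if one vanishes. This keeps the product and puts the pair in $\Theta$. So $\theta^*$ is optimal among all these factorizations, and (i) holds.

\paragraph{Comparison with a solver.} Let $\psi(\theta,V)$ be the solver's output, rescaled into $\Theta$ as above, or $0$ if that has smaller error. Here and below, $\psi$ returns $0$ on inputs to which its description does not apply. By (a), $\norm{V-\hat X}$ exceeds the solver's error by at most $\varepsilon$. The truncated SVD of rank $r-1$ has error at most $\norm{V-\hat X}+s_r(\hat X)$. If the solver beats it by $2\varepsilon$, then $s_r(\hat X)\ge\varepsilon$, and (ii) fails.

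\paragraph{Ranks two and three.} We may first decrease $\varepsilon$ to a small polynomial in $\sigma\delta/(nm)$. We construct a heuristic $\psi$ that improves substantially on any output with $s_r(\hat W\hat H)<\varepsilon$. For such an output, one of the factors has $s_r<\sqrt\varepsilon$. By symmetry assume that $\norm{\hat Wc}<\sqrt\varepsilon$ for a unit vector $c$. Since $r\le3$, after a change of sign and a permutation we have $c_i\le0$ for all $i\ge2$. Let $w_i$ denote the columns of $\hat W$.
\begin{itemize}
\item If $c_1\ge\varepsilon^{1/4}$, then $w_1$ is within $\varepsilon^{1/4}$ of the non-negative combination $\sum_{i\ge2}|c_i|w_i/c_1$. Replace it by this combination.
\item Otherwise some $c_i$ is at most $-1/2$. Non-negativity of the columns gives $\norm{w_i}/2\le\sqrt\varepsilon+\varepsilon^{1/4}\sqrt N$. Delete $w_i$.
\end{itemize}
In both cases we obtain a non-negative factorization with $r-1$ components whose product is within $4N\varepsilon^{1/4}$ of $\hat X$. Its squared error is at most $\norm{V-\hat X}^2+4N\varepsilon^{1/4}$.

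Replace this product by its best scalar multiple $X'$, which is non-negative because $V\ge0$. The residual $Y=V-X'$ is orthogonal to $X'$, so
\[
s_r(V)^2\le\norm Y^2=\ip YV\le\sqrt{nm}\,\max_{i,j}Y_{ij}.
\]
Use the spare component to cancel the largest entry of $Y$. The new product has entries at most $1/4$, and we let $\psi$ return its factorization, rescaled into $\Theta$. Property (a) now forces
\begin{equation}\label{eq:contra}
s_r(V)^4/(nm)\le4N\varepsilon^{1/4}+\varepsilon^2 .
\end{equation}

Finally, consider the leading $r\times r$ block of $V$ before scaling. A unit normal to $r-1$ of its rows has an entry of size at least $1/\sqrt r$. So the remaining row is within $q$ of their span with probability at most $2\sqrt r\,q/\sigma$. If no row is that close to the span of the others, the block has $s_r\ge q/\sqrt r$. After scaling, this shows that $s_r(V)\ge\sigma\delta/(144\sqrt{nm})$ with probability at least $1-\delta$. For our choice of $\varepsilon$ this contradicts \eqref{eq:contra}, so (ii) fails. Replacing $\delta$ by $\delta/2$ completes the proof. \qed

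\section{Proof of Theorem~\ref{t:disc} and examples}

Run Algorithm~\ref{alg} without memory: $\theta_u$ is the best of $\theta_{u-1}$ and its neighbours under $f_u$. Lemma~\ref{l:rev} still holds. So does the first bound of Lemma~\ref{l:budget}, whose proof needs only $\Gamma(u-1,u)\ge0$. Choose
\[
T=\left\lceil\Big(\frac{54\,Md^{3/2}}{\sigma\delta^2}\Big)^2\right\rceil,\qquad\tau=\frac{\sigma\delta}{3\sqrt{dT}} .
\]
The distance in Lemma~\ref{l:rev} is at most $\delta/2$. Also $B\le M(\E\norm{b_0}_1+\E\norm{b_{3T}}_1)\le3Md$.

In the forward experiment, suppose that $\theta_t$ has a neighbour $\theta$ with $f_t(\theta)<f_t(\theta_t)$. Then $\Phi(\theta)-X_t$ is a non-zero integer vector, and
\[
\Gamma(t,t+1)\ge\ip{\xi_{t+1}}{\Phi(\theta)-X_t}_+ .
\]
The right side has conditional mean at least $\tau/3$. Since $\E\,\Gamma(t,t+1)\le B/T$, the probability that $\theta_t$ is not locally optimal is at most $3B/(\tau T)\le\delta/2$. \qed

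\begin{example}[Local Max-Cut]
Take any graph with $d$ edges and weights in $[-1,1]$, perturbed by independent $\mathcal N(0,\sigma^2)$ noise. Let $\Phi$ be the indicator vector of the cut, and let $b$ be half the weight vector. With probability at least $1-\delta$, the algorithm ends at an exact local maximum after $O(d^3\sigma^{-2}\delta^{-4})$ flips. The same number of moves suffices for larger neighbourhoods.
\end{example}

\begin{example}[Congestion games]
Take a congestion game with explicitly listed strategies, in which the delay of each resource at each load lies in $[0,1]$ and is perturbed independently by Gaussian or uniform noise. Rosenthal's potential is a linear function of the delays with coefficients in $\{0,1\}$. Its local minima under unilateral deviations are the pure Nash equilibria. Theorem~\ref{t:disc} therefore finds an exact pure equilibrium in time polynomial in the size of the game, $1/\sigma$ and $1/\delta$.
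\end{example}

\end{document}
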